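\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\alg}{\mathcal{A}}

\title{On the I/O Complexity of Hybrid Integer Multiplication:\\ Absolute Constants and Lower Bounds for Adaptive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-uniform, non-stationary hybrid algorithms that multiply two $n$-digit integers by mixing Toom-$k$ steps with standard multiplication, using a cache of $M$ one-digit words. The known bounds on their I/O complexity are a factor $O(k_{\max}^2)$ apart, where $k_{\max}$ is the largest $k$ used. Let $\Phi$ be $n$ plus a sum over the sub-problems of size $m\ge M$, in which a Toom step counts $m$ and a standard multiplication counts $m^2/M$. We prove that every computational DAG for a given recursion tree requires $\Omega(\Phi)$ I/O operations, even with recomputation. A suitable DAG attains $O(\Phi)$ if $M\ge Ck_{\max}^2\lambda$, where $\lambda$ bounds the number of digits of the evaluation points. With precomputed constants, $O(\Phi)$ is also attained if $M\ge C\log^2 n$ and $k\le m^{1/4}$ in all sub-problems of size $m\ge M^{10}$. All constants are absolute, so the gap is closed in both ranges.

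We then extend the lower bound to adaptive programs, which may branch on the data, encode it arbitrarily and use randomness. A program is only required to produce in cache the digits of the sub-products and the operand pairs of the elementary products. Provided that sub-problems are not padded, $n\ge120M$, and $M$ exceeds a threshold that is $O(k_{\max}\log n)$ for the usual evaluation points, it performs $\Omega(\Phi)$ I/O operations on all but a $2^{1-M}$ fraction of the inputs. The proof shows that any $4M$ digits, taken from suitable middle positions of large sub-products, are jointly almost uniform.
\end{abstract}

\section{Introduction}
Once the operands of a multiplication outgrow the cache, the traffic between memory levels becomes a major part of its cost. Software for long integers uses several multiplication methods and chooses among them at each recursive call. It is therefore natural to ask how the traffic depends on these choices.

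De Stefani~\cite{DS} studied this question for \emph{hybrid} algorithms, in which each sub-problem is solved either by a standard quadratic algorithm or by a Toom-$k$ step with its own value of $k$. His main lower bound leaves two issues open. First, it is matched only within a factor $O(k_{\max}^2)$, which matters because the fastest members of the family let $k$ grow with $n$. Second, it concerns schedules of a fixed Computational Directed Acyclic Graph (CDAG). It does not cover programs that branch on signs and carries, or that store encoded data. This paper addresses both issues.

\medskip\noindent\textbf{Previous and Related Work:}
The Toom-Cook scheme~\cite{Toom,Cook} generalizes Karatsuba's method~\cite{KO}. It reduces one product to $2k-1$ products whose operands are about $k$ times shorter.

Hong and Kung~\cite{HK} introduced I/O complexity, the red-blue pebble game and dominator sets. Bilardi and De Stefani~\cite{BD} combined dominators with the Partial Grigoriev's flow to treat uniform, non-stationary Toom-Cook algorithms. Their upper bound is within $O(k_{\max}^2)$ of their lower bound when $M=\Omega(k_{\max}^3\log_s k_{\max})$, where $s$ is the base. For hybrid algorithms, Theorem~7 of~\cite{DS} gives the lower bound
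\begin{equation}\label{eq:old}
\max\Big\{2n,\ \frac1{16M}\sum_i n_i^2,\ \nu M\Big\}.
\end{equation}
Here the $n_i$ are the sizes of the standard sub-problems of size at least $8M$, and $\nu$ counts the sub-problems of size at least $8M$ that generate no further sub-problem of size at least $8M$.

Bandwidth-optimal parallel versions of the standard and Karatsuba algorithms appear in~\cite{DS20}. Nissim, Schwartz and Spiizer~\cite{NSS} use alternative bases to minimize the communication of Toom-$k$ while keeping its arithmetic cost low. Ju, Zhang and Solomonik~\cite{JZS} use rank expansion to bound the communication of nested Toom-$k$ convolution for every arrangement of the additions. Their model has linear operations over a field and no recomputation. Restrictions on how data is represented can matter: Li, Li and Liu~\cite{LLL} recently used coding to beat the classical I/O bound for sorting.

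\medskip\noindent\textbf{Our results:}
All our bounds are expressed through one function $\Phi$ of the recursion tree, defined in~\eqref{eq:phi}, and all hidden constants are absolute.

Theorem~\ref{thm:cdag} gives an $\Omega(\Phi)$ lower bound for CDAGs, and an $\Omega(\Phi/P)$ bound for $P$ processors when $n\ge 8M$. Up to a constant, it is never weaker than~\eqref{eq:old}, and it can be stronger by a factor $\Omega(k_{\max})$. Its proof is a sharper accounting within the technique of~\cite{BD,DS}.

Theorem~\ref{thm:upper} gives a matching $O(\Phi)$ upper bound in two ranges. The first is $M\ge Ck_{\max}^2\lambda$, for evaluation points of at most $\lambda$ digits. The second uses precomputed constants, and requires $M\ge C\log^2n$ and $k\le m^{1/4}$ in sub-problems of size $m\ge M^{10}$. In this range $k$ may far exceed the cache size.

Theorem~\ref{thm:prog} proves the $\Omega(\Phi)$ bound, on almost every input, for all adaptive programs that produce the sub-products and the operand pairs of the elementary products. It assumes unpadded sub-problems and $\gamma+3\log_2n\le M\le n/120$, where $\gamma=O(k_{\max}\log n)$ for the usual evaluation points. Such a program has no fixed graph, so dominators are unavailable. We use instead the following observation. In a Toom-$k$ step, the first operand can be varied while $k-1$ of its evaluations stay fixed, and the second while $k-1$ \emph{other} evaluations stay fixed. The two variations then interact in only one of the $2k-1$ sub-problems. We iterate this down the tree to show that digits of different sub-products are almost independent, and conclude with a counting argument in the style of Borodin and Cook~\cite{BC}.

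\section{Preliminaries}
The inputs $A,B\in[0,s^n)$, with $n\ge2$, are integers written in base $s\ge2$, and $A[i]$ is the digit of weight $s^i$. A memory word holds one digit, as in the counting arguments of~\cite{DS}. Hidden constants, and the sufficiently large constant $C$, depend on no parameter. We write $\|\cdot\|$ for the spectral norm of a matrix, and $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$.

\medskip\noindent\textbf{Dominator sets:}
Each non-input vertex of a CDAG holds a digit that is a function of its predecessors. A set $D$ \emph{dominates} a vertex $z$ if every path from an input to $z$, endpoints included, meets $D$. The values on $D$ then determine the value of $z$.

\medskip\noindent\textbf{I/O model and machine models:}
The sequential machine has a cache of $M$ words and an unbounded slow memory, which initially holds the input. Operations act on the cache only. In the parallel machine, $P$ processors have $M$ words each, initially hold only input digits, and exchange messages. The parallel cost is the largest number of messages sent or received by one processor. An I/O operation or message moves at most $B_m$ words, which must be consecutive in the case of slow memory. We take $B_m=1$ unless stated otherwise. A schedule of a CDAG evaluates each non-input vertex at least once.

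\medskip\noindent\textbf{Adaptive programs:}
The state of a sequential \emph{program} is the content of its cache, registers included. At each step the program transforms its state, and then halts or reads or writes one word of slow memory. The transformation, the operation and the address are arbitrary functions of the state and of the step number. A randomized program is a distribution over programs.

\section{Hybrid integer multiplication algorithms}
We identify a hybrid algorithm with its recursion tree, which records the instruction function of~\cite{DS}. As there, evaluation points are finite.

\begin{definition}
A \emph{hybrid algorithm} $\alg$ is a rooted tree. Each node $v$ has a size $n_v$, operands $A_v,B_v\in[0,s^{n_v})$ and product $C_v=A_vB_v$. The root has size $n$ and operands $A,B$. Leaves are solved by standard multiplication.

An internal node $v$, or \emph{Toom node}, has an integer parameter $k_v\ge2$ and $2k_v-1$ children $u$, labelled by distinct integers $x_u$. Put $\ell_v=\lceil n_v/k_v\rceil$. Let $p_a$ be the polynomial of degree less than $k_v$ whose coefficients are the digits of $a$ in base $s^{\ell_v}$. Then
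\[A_u=|p_{A_v}(x_u)|,\qquad B_u=|p_{B_v}(x_u)|,\]
with signs kept separately. We require that $n_u$ digits suffice for $|p(x_u)|$ whenever $p$ has degree less than $k_v$ and $\ell_v$-digit nonnegative coefficients, and that $n_u\le\min\{2/k_v,4/5\}\,n_v$.
\end{definition}

The last condition follows from the condition $n_u\le 2n_v/k_v<n_v$ of~\cite{DS}, and it also admits $k_v=2$. The children $u$ of a node $v$ satisfy
\begin{equation}\label{eq:sizes}
\ell_v\le n_u\le2\ell_v,\qquad \tfrac32n_v\le\sum_un_u\le4n_v .
\end{equation}

Let $X_v=\max_u|x_u|$, and let $\lambda_v$ be its number of digits, so that $1+X_v\le s^{\lambda_v}$. We call $\alg$ \emph{unpadded} if $n_u\le\ell_v+k_v\lambda_v$ for every child $u$ of every $v$. This many digits always suffice for $A_u$ and $B_u$. Let $\gamma$ be the maximum of $\sum_vk_v\lambda_v$ over root-to-leaf paths. Since $n_u\le k_v^{-0.3}n_v$, we have $\sum_v\log k_v=O(\log n)$ along each path. Hence $\gamma=O(k_{\max}\log n)$ for the usual points, which satisfy $X_v\le2k_v$.

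For real $M>0$, define
\begin{equation}\label{eq:phi}
\Phi(M)=n+\sum_{\substack{v\text{ Toom node}\\ n_v\ge M}}n_v+\sum_{\substack{v\text{ leaf}\\ n_v\ge M}}\frac{n_v^2}{M}.
\end{equation}
Changing $M$ by a constant factor changes $\Phi$ by a constant factor, however large the $k_v$ are.

\begin{lemma}\label{lem:stable}
$\Phi$ is non-increasing, and $\Phi(4M/5)\le7\Phi(M)$.
\end{lemma}
\begin{proof}
Monotonicity is clear. When $M$ is replaced by $4M/5$, the existing terms grow by a factor of at most $5/4$. A new term is at most $\frac54n_u$, where $u$ is the root or has a parent of size at least $M$. By~\eqref{eq:sizes}, the new terms total at most $5\Phi(M)$.
\end{proof}

\section{The CDAGs and programs of hybrid algorithms}
\noindent\textbf{CDAGs:}
We retain three properties of the construction in~\cite{DS}. A CDAG \emph{implements} $\alg$ if it computes $AB$ and satisfies the following.
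\begin{enumerate}
\item Each node $v$ has a sub-CDAG $G_v$ whose $2n_v$ inputs carry the digits of $A_v$ and $B_v$. Its other vertices, called \emph{interior}, are computed from predecessors in $G_v$. Taken alone, $G_v$ multiplies any two $n_v$-digit integers, and its outputs are interior.
\item If neither of two nodes is an ancestor of the other, their interiors are disjoint.
\item The interior of a leaf $v$ contains vertex-disjoint \emph{summation trees}, one for each column $c$, directed towards their roots. For each pair with $i+j=c$, tree $c$ has a separate \emph{product vertex} with $A_v[i]$ and $B_v[j]$ among its predecessors. Further edges, for instance for carries, are allowed.
\end{enumerate}

\noindent\textbf{Programs:}
At each step a program may issue any number of \emph{reports} at no cost, as an arbitrary function of its state and of the step number. A \emph{digit report} is a statement ``$C_v[i]=d$''. A \emph{pair report} is a statement ``$A_v[i]=a$ and $B_v[j]=b$'' about a leaf $v$.

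\begin{definition}
A program \emph{follows} $\alg$ on the input $(A,B)$ if all its reports are true, and they cover every digit of every $C_v$ and every pair $(i,j)$ of every leaf.
\end{definition}

Every schedule of an implementing CDAG yields such a program. In general, however, the order of the reports may depend on the input, sub-problems may share work, and no summation trees are required. A reported digit need not even be stored, as long as the state determines it.

\section{Frontier sub-problems and their properties}
We replace the maximal sub-problems of~\cite{DS} by a set of nodes that meets every branch of the tree.

\begin{definition}
Let $\tau\le n$. The \emph{frontier} $F(\tau)$ consists of the first node $u$ on each root-to-leaf path that is a leaf or has $\ell_u<\tau$. We put
\[N=\sum_{u\in F(\tau)}n_u,\qquad T=\sum_{u\in F(\tau),\ u\text{ leaf}}n_u^2 .\]
\end{definition}

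Frontier nodes have size at least $\tau$, and their proper ancestors $v$ have $\ell_v\ge\tau$. The four lemmas below are proved in Appendix~\ref{app:frontier}.

\begin{lemma}\label{lem:front}
$\Phi(2\tau)\le4N+T/(2\tau)$.
\end{lemma}

Put $h_u=\lceil n_u/2\rceil$. The \emph{low inputs} of $u$ are the vertices $A_u[i]$ with $i<h_u$. Its \emph{counted outputs} are the vertices $C_u[i]$ with $h_u-1\le i<n_u$. The next lemma is a version of Lemmas~5 and~6 of~\cite{DS}.

\begin{lemma}\label{lem:dom}
Let $n\ge8M$, and let $D$ be a set of at most $2M$ vertices of a CDAG implementing $\alg$. For each $u\in F(8M)$, the set $D$ dominates at most $2M$ low inputs of $u$ and at most $4|D_u|$ counted outputs of $u$, where $D_u$ is the part of $D$ interior to $G_u$.
\end{lemma}

For programs we need a probabilistic counterpart. The \emph{window} of $C_u$ consists of the positions $n_u-\lfloor n_u/8\rfloor\le i<n_u$. The window of $A_u$ or $B_u$ consists of the positions $\lceil n_u/4\rceil\le i<n_u-\lceil n_u/4\rceil$. A set $U$ of frontier nodes is \emph{thin} if each Toom node $v$ has at most $k_v$ children whose subtrees meet $U$.

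\begin{lemma}\label{lem:unif}
Let $\alg$ be unpadded, let $\gamma+3\log_2n\le M\le n/120$, and let $A,B$ be independent and uniform. Select $4M$ distinct window digits, either
\begin{enumerate}
\item[(a)] from the products $C_u$ with $u\in F(120M)$, or
\item[(b)] from the operands $A_u$ with $u$ in a thin subset of $F(120M)$ (or likewise from the $B_u$).
\end{enumerate}
The probability that they take any prescribed values differs from $s^{-4M}$ by at most $s^{-5M}$.
\end{lemma}

\begin{lemma}\label{lem:thin}
For any weights $\alpha_u\ge0$ on a frontier $F$, some thin $U\subseteq F$ satisfies $\sum_{u\in U}\alpha_u\ge(\sum_{u\in F}\alpha_u^2)^{1/2}$.
\end{lemma}

Lemma~\ref{lem:thin} plays the role that rank expansion plays in~\cite{JZS}.

\section{I/O lower bounds}
\begin{theorem}\label{thm:cdag}
Every sequential schedule of a CDAG implementing a hybrid algorithm $\alg$ performs $\Omega(\Phi(M)/B_m)$ I/O operations. If $n\ge8M$, every schedule on $P$ processors has cost $\Omega(\Phi(M)/(PB_m))$. Both bounds allow recomputation.
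\end{theorem}
\begin{proof}
It suffices to count words. If $n<8M$, then $\Phi(M)=O(\Phi(8M))=O(n)$ by Lemma~\ref{lem:stable}, and a sequential schedule must read $2n$ digits. So assume $n\ge8M$, consider $F(8M)$, and treat the sequential machine as a single processor.

There are at least $N/2$ counted outputs. In a frontier leaf $u$, call the product vertex $(i,j)$ \emph{counted} if $i<h_u$ and $h_u-1\le i+j<n_u$. There are at least $T/4$ counted products. A summation tree that contains one of them contains $h_u\ge4M$ of them, and these use distinct low inputs.

We mark one evaluation of each vertex of each summation tree. For the root, mark any evaluation. For a child $y$ of $z$, mark the evaluation that produced the copy of $y$ used by the marked evaluation of $z$.

Suppose a processor transfers $Q\ge M$ words. Cut its computation into at most $2Q/M$ segments with at most $M$ transfers each. Fix a segment, and let $D$ consist of the vertices held at its start or brought in during it. Then $|D|\le2M$, and $D$ dominates every vertex held during the segment.

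\smallskip\noindent\textbf{Outputs:} By Lemma~\ref{lem:dom} and the disjointness of the interiors, the segment evaluates at most $8M$ counted outputs.

\smallskip\noindent\textbf{Products:} Consider a tree in which some counted product has its marked evaluation in the segment. By Lemma~\ref{lem:dom}, this holds for at most $2M$ counted products of the tree, and hence not for all of them. So some tree edge $(y,z)$ has the marked evaluation of exactly one endpoint in the segment. The vertex $y$ must then be held at the start of the segment, held at its end, or transferred during it. At most $3M$ vertices are of this kind, and the trees are disjoint. Thus the segment contains at most $6M^2$ marked evaluations of counted products.

\smallskip
The processor therefore accounts for at most $16Q$ counted outputs and $12MQ$ counted products. The same holds if $Q<M$. In that case take the whole computation as one segment. No interior vertex is held at its start, and nothing held at its end is used later, so the two arguments give $4Q$ and $2MQ$.

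Summing over the processors, one of them transfers at least $\max\{N/32,\,T/(48M)\}/P$ words. Lemmas~\ref{lem:front} and~\ref{lem:stable} complete the proof.
\end{proof}

Each term of~\eqref{eq:old} is $O(\Phi(M))$. The gain comes from charging a Toom node its size, which may be about $k_vM$ even when all its children fit in cache.

\subsection{I/O lower bounds for adaptive programs}
\begin{theorem}\label{thm:prog}
There is an absolute constant $c>0$ with the following property. Let $\alg$ be an unpadded hybrid algorithm, and let $\gamma+3\log_2n\le M\le n/120$. For any program, deterministic or randomized, the probability that it follows $\alg$ on a uniform input using fewer than $c\,\Phi(M)$ I/O operations is at most $2s^{-M}$.
\end{theorem}
\begin{proof}
By averaging, assume that the program is deterministic. Since $2k\le2^k$, induction shows that the tree has at most $2^\gamma$ nodes. Hence $\Phi(M)\le n+2^\gamma n^2\le2^M$, and we need only consider runs with fewer than $2^M$ I/O operations.

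Cut a run into segments of $M$ steps. The reports of a segment are determined by its \emph{transcript}: its index, its initial state, and the words it reads, padded to length $M$. There are at most $2^Ms^{2M}$ transcripts.

Consider only reports that concern nodes of $F(120M)$ and involve only window digits. Call a transcript \emph{rich} if it yields at least $4M$ distinct digit reports or at least $16M^2$ distinct pair reports. We claim that the reports of a fixed rich transcript are all true with probability at most $2s^{-4M}$. We may assume that they do not contradict each other.

\smallskip\noindent\textbf{Case (a):} There are at least $4M$ digit reports. The claim follows from Lemma~\ref{lem:unif}(a).

\smallskip\noindent\textbf{Case (b):} There are at least $16M^2$ pair reports. Let $\alpha_u$ and $\beta_u$ count the digits of $A_u$ and $B_u$ that occur in them. Then $\sum_u\alpha_u\beta_u\ge16M^2$. By the Cauchy--Schwarz inequality and symmetry, assume $\sum_u\alpha_u^2\ge16M^2$. By Lemma~\ref{lem:thin}, the reports prescribe at least $4M$ window digits of the $A_u$ within a thin set. The claim follows from Lemma~\ref{lem:unif}(b).

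\smallskip
By the union bound, outside a set of inputs of probability $2^Ms^{2M}\cdot2s^{-4M}\le2s^{-M}$, every rich transcript yields a false report. Suppose the program follows $\alg$ on an input outside this set, using $g$ segments. None of these segments is rich.

Since $n\ge120$, we have $M\ge20$, so frontier nodes have size at least $2400$. The run must therefore report at least $N/9$ window digits and $T/5$ window pairs. Hence
\[g\ge\max\{N/(36M),\ T/(80M^2)\}.\]
As $N\ge120M$, we have $g\ge2$. The run thus performs at least $(g-1)M\ge\max\{N/72,\,T/(160M)\}$ I/O operations. This is $\Omega(\Phi(M))$ by Lemmas~\ref{lem:front} and~\ref{lem:stable}.
\end{proof}

\subsection{On the tightness of the bounds}
As in~\cite{DS}, tightness means that a suitable implementation of the given recursion tree attains the bound. The cost of one Toom step is given by the next lemma, proved in Appendix~\ref{app:step}.

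\begin{lemma}\label{lem:step}
Consider a Toom node of size $m$ with parameters $k$ and $\lambda$. Its evaluation, interpolation and recomposition phases can be carried out by straight-line digit operations in each of the following ways:
\begin{enumerate}
\item[(i)] within $O(m)$ words of space;
\item[(ii)] with $O(m/B_m+k)$ I/O operations, if $M\ge Ck(k\lambda+B_m)$;
\item[(iii)] with $O(m(1+\log_Mm)^2)$ word transfers, if $M\ge C\log_2^2m$ and precomputed input-independent constants may be built into the operations.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) use ordinary digit-serial arithmetic, for which we claim no novelty; see~\cite{BD,NSS} for earlier I/O-efficient Toom steps. We prove them in order to control the dependence on $k$.

\begin{theorem}\label{thm:upper}
Let $\alg$ be a hybrid algorithm, and assume one of the following:
\begin{enumerate}
\item[(a)] $M\ge CB_m$, and $M\ge Ck_v(k_v\lambda_v+B_m)$ for every Toom node $v$;
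\item[(b)] $B_m=1$, $M\ge C\log_2^2n$, every Toom node with $n_v\ge M^{10}$ has $k_v\le n_v^{1/4}$, and precomputed constants are allowed.
\end{enumerate}
Then some CDAG implementing $\alg$ has a sequential schedule with $O(1+\Phi(M)/B_m)$ I/O operations, in which no input-dependent vertex is recomputed.
\end{theorem}
\begin{proof}
Traverse the tree depth first, using the schoolbook algorithm at the leaves. Sizes decrease geometrically along each path. By Lemma~\ref{lem:step}(i), there is thus an absolute $\varepsilon>0$ such that any sub-problem of size below $\varepsilon M$ can be solved in cache. Moving the operands and results of all such children of a node $v$ costs $O(n_v/B_m+k_v)$ operations. If the root itself is that small, the total cost is $O(1+n/B_m)$.

At a leaf of size $m\ge\varepsilon M$, process the rows of the schoolbook algorithm in groups of $\Theta(M)$. Sweep each group column by column, keeping in cache its digits of $B_v$, one carry per row, and a sliding range of digits of $A_v$. The leaf costs $O(m^2/(MB_m))$ operations. The successive values of each column form its summation tree.

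\smallskip\noindent\textbf{Case (a):} A Toom node with $n_v\ge\varepsilon M$ has $k_v=O(n_v/B_m)$, so it costs $O(n_v/B_m)$ by Lemma~\ref{lem:step}(ii). The total is $O(1+\Phi(\varepsilon M)/B_m)$, and Lemma~\ref{lem:stable} applies.

\smallskip\noindent\textbf{Case (b):} Use Lemma~\ref{lem:step}(iii). Let $H$ be the set of Toom nodes of size at least $M^{10}$, and put $\rho(v)=n_v(\log_Mn_v)^2$. The nodes outside $H$ cost $O(\Phi(\varepsilon M))=O(\Phi(M))$ in total, and each $v\in H$ costs $O(\rho(v))$. The children $u$ of a node $v\in H$ satisfy
\[\sum_u\rho(u)\ge\Big(2-\frac1{k_v}\Big)\Big(1-\frac{\log k_v}{\log n_v}\Big)^2\rho(v)\ge1.06\,\rho(v).\]
Indeed, for $k_v\ge10$ the factor is at least $1.9\cdot(3/4)^2$. For $k_v<10$ it is at least $1.5\cdot0.9^2$, since $M\ge10$.

Let $H'$ be the set of nodes outside $H$ whose parent is in $H$. Summing over $H$ gives $0.06\sum_H\rho\le\sum_{H'}\rho$. Each $u\in H'$ has $n_u\ge M$. Either $n_u<M^{10}$ and $\rho(u)\le100n_u$, or $u$ is a leaf with $n_u\ge M^{10}$ and $\rho(u)=O(n_u^2/M)$. Hence $\sum_H\rho=O(\Phi(M))$.
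\end{proof}

For uniform algorithms the answer has a closed form.

\begin{corollary}\label{cor:uniform}
Let $\alg$ be unpadded and apply Toom-$k$ for exactly $L$ levels, with evaluation points of at most $\lambda$ digits. Put $m=n/k^L$. If $n\ge M\ge2Ck^2\lambda$, the least I/O complexity of a CDAG implementing $\alg$ is
\[\Theta\left(\Big(\frac n{\max\{m,M\}}\Big)^{\log_k(2k-1)}\max\Big\{1,\frac mM\Big\}^2M\right),\]
with constants independent of $k$.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:cdag} and~\ref{thm:upper}, it suffices to estimate $\Phi(M)$. Sizes at depth $j$ lie between $n/k^j$ and $n/k^j+3k\lambda$, and $3k\lambda\le M/2$. So each level $j$ that contributes to $\Phi(M)$ has total size $\Theta((2-1/k)^jn)$. If $m\ge M$, the leaves dominate and contribute $\Theta((2k-1)^Lm^2/M)$. If $m<M$, all levels up to $\log_k(n/M)$ contribute, at most one further level does, and leaves have size at most $2M$. The sum is then $\Theta((2-1/k)^{\log_k(n/M)}n)$.
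\end{proof}

For example, take $k\ge8$, $L\ge2\log_2k$ and $n=k^LM$ in Corollary~\ref{cor:uniform}. The complexity is $\Theta((2k-1)^LM)$, whereas~\eqref{eq:old} is $O((2k-1)^{L-1}M)$.

\section{Conclusion}
In the ranges of Theorem~\ref{thm:upper}, the function $\Phi$ determines the sequential I/O complexity of a hybrid algorithm up to an absolute constant. When the hypotheses of Theorem~\ref{thm:prog} also hold, adaptivity, randomness and coding save at most a constant factor, even on typical inputs. We have not shown that $\Phi$ can be attained outside these ranges, nor that the parallel bound is tight for unbounded $k$. It also remains open what happens for programs that postpone interpolation and never form the sub-products $C_v$.

\appendix
\section{Proofs of properties of frontier sub-problems}\label{app:frontier}

\begin{proof}[Proof of Lemma~\ref{lem:front}]
By~\eqref{eq:sizes}, nodes below the frontier have size less than $2\tau$. Let $S$ be the total size of the nodes strictly above it. Summing~\eqref{eq:sizes} over these nodes gives $\frac32S\le S+N-n$. Hence $n+S\le2N$, and $\Phi(2\tau)\le n+S+N+T/(2\tau)$ gives the claim.
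\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Every proper ancestor $v$ of $u$ has $n_u\le2\ell_v$, and so $h_u\le\ell_v$. If $A<s^{h_u}$, all the polynomials $p_{A_v}$ on the path to $u$ are therefore constant, and $A_u=A$. Thus the low inputs of $u$ take all combinations of values. The dominated ones are determined by $|D|$ digits, so there are at most $|D|\le2M$ of them.

Let $Y$ be the set of positions of the remaining low inputs. Then $|Y|\ge n_u/2-2M\ge n_u/4$. Let $Z$ be the set of positions of the dominated counted outputs. Every path in $G_u$ from $Y$ to $Z$ meets $D_u$, since otherwise it would extend to a path from a global input that avoids $D$.

All differences $z-y$ with $z\in Z$ and $y\in Y$ lie in $[0,n_u)$. So some $t$ in this range satisfies $|(Y+t)\cap Z|\ge|Y||Z|/n_u\ge|Z|/4$. Run $G_u$ alone, with second operand $s^t$ and with the digits of the first operand outside $Y$ set to zero. As the digits in $Y$ vary, the outputs in $Z$ take at least $s^{|Z|/4}$ values, and they are determined by the values on $D_u$. Hence $|Z|\le4|D_u|$.
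\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
We use induction from the frontier upwards. The claim is trivial at a frontier node. At a node above the frontier with parameter $k$, let $a_1\ge\dots\ge a_{2k-1}$ be the Euclidean norms of the weights in the subtrees of its children. Take the union of the thin sets found in the first $k$ subtrees. It is thin, its weight is at least $a_1+\dots+a_k$, and
\[(a_1+\dots+a_k)^2\ge\sum_{i\le k}a_i^2+k(k-1)a_k^2\ge\sum_{i\le2k-1}a_i^2.\qedhere\]
\end{proof}

The proof of Lemma~\ref{lem:unif} needs two preparations. The first isolates one child of a Toom node. A \emph{$d$-progression} is the intersection of an interval with a residue class modulo $d$.

\begin{lemma}\label{lem:lines}
Let $v$ be a Toom node of an unpadded algorithm, with parameters $k,\ell,\lambda$. Let $u$ be a child of $v$, and let $S$ be a set of at most $k-1$ other children. Let $\Pi\subseteq[0,s^{n_v})$ be a $d$-progression with $d\le s^\ell$. Then $\Pi$ can be partitioned into at most $s^{n_v-n_u+3k\lambda}$ classes such that, as $A_v$ ranges over one class,
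\begin{itemize}
\item $A_{u'}$ is constant for each $u'\in S$, and
\item $A_u$ ranges without repetition over a $d'$-progression, where $d'\le ds^{2k\lambda}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi(x)=\prod_{u'\in S}(x-x_{u'})$. Its degree is less than $k$, and
\[\|\pi\|_1\le s^{(k-1)\lambda},\qquad 1\le|\pi(x_u)|\le(2X_v)^{k-1}\le s^{2k\lambda}.\]
Identify $a$ with the coefficient vector of $p_a$, a point of the box $[0,s^\ell)^k$. Partition $\Pi$ according to the lines $\{p+td\pi:t\in\mathbb Z\}$.

Along a line, $a=p(s^\ell)+td\pi(s^\ell)$ is affine in $t$ and constant modulo $d$. Since the box is convex, the points of $\Pi$ on the line correspond to an interval of values of $t$. Split this interval in two according to the sign of $p(x_u)+td\pi(x_u)$. The resulting classes have both required properties, with $d'=d|\pi(x_u)|$.

It remains to count the lines that meet $\Pi$. Each has a last point $p$ in the box, and $p(s^\ell)$ lies in the residue class of $\Pi$. For some $i$, the coordinate $p_i+d\pi_i$ is outside $[0,s^\ell)$, which confines $p_i$ to at most $d|\pi_i|$ consecutive values. Once $p_1,\dots,p_{k-1}$ are chosen, $p_0$ is determined modulo $d$. For $i=0$ this leaves at most $|\pi_0|s^{\ell(k-1)}$ points. For $i>0$ it leaves at most
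\[d|\pi_i|\,s^{\ell(k-2)}\lceil s^\ell/d\rceil\le2|\pi_i|s^{\ell(k-1)}\]
points. So there are at most $4s^{(k-1)\lambda+k\ell-\ell}$ classes. The bound follows from $4\le s^2$, $k\ell\le n_v+k-1$ and $\ell\ge n_u-k\lambda$.
\end{proof}

The second preparation concerns a single node. Part (a) is a mixing property of the kind used for universal hashing in~\cite{MNT}.

\begin{lemma}\label{lem:mix}
Consider a node of size $m\ge500$. Let $\varphi$ be a function of the digits of one window, with $|\varphi|\le1$ and with mean zero when these digits are uniform.
\begin{enumerate}
\item[(a)] For the product window, the matrix $(\varphi(ab))_{0\le a,b<s^m}$ has norm at most $s^{9m/10}$.
\item[(b)] For an operand window, $|\sum_{a\in\Pi}\varphi(a)|\le s^{9m/10}$ for every $d$ and every $d$-progression $\Pi\subseteq[0,s^m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $q=s^m$ and $\zeta=e^{2\pi\mathrm i/q}$. The function $\varphi$ is defined modulo $q$, and is constant on each of at most $q^{1/8}$ intervals. Write $\varphi(c)=\sum_{-q/2<h\le q/2}\hat\varphi(h)\zeta^{hc}$. Then $\hat\varphi(0)=0$. For $h\ne0$, summing a geometric series over each interval gives $|\hat\varphi(h)|\le q^{1/8}/(2|h|)$.

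Let $E_h=(\zeta^{hab})_{a,b}$. Each row of $E_hE_h^*$ has $\gcd(h,q)$ entries equal to $q$ and is otherwise zero. So $\|E_h\|\le\sqrt{q\gcd(h,q)}$, and the norm in question is at most
\[q^{5/8}\sum_{h=1}^q\frac{\sqrt{\gcd(h,q)}}h\le q^{5/8}(1+\ln q)\sum_{g\mid q}g^{-1/2}\le4(1+\ln q)\,q^{7/8}.\]
The last step pairs $g$ with $q/g$, which gives $\sum_{g\mid q}g^{-1/2}\le2\sum_{g\le\sqrt q}g^{-1/2}\le4q^{1/4}$. Finally, $4(1+\ln q)\le q^{1/40}$ because $\ln q>300$.

(b) Put $t=\lceil m/4\rceil$. The function $\varphi$ has period $s^{m-t}$. A period consists of $s^{m-2t}$ cells of length $s^t$ on which $\varphi$ is constant, and these constants sum to zero. In a period contained in the interval of $\Pi$, the number of points of $\Pi$ in each cell is within $1$ of $s^t/d$. Such a period thus contributes at most $s^{m-2t}$ in absolute value. There are at most $s^t$ full periods and two partial ones, so the total is at most $3s^{m-t}\le s^{9m/10}$.
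\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
Put $\tau=120M$. The hypotheses give $M\ge20$, so Lemma~\ref{lem:mix} applies to all frontier nodes. Let $U$ be the set of nodes with a selected digit, and let $r_u$ digits be selected at $u$. Write the indicator that these take their prescribed values as $s^{-r_u}+\varphi_u$. Then $\varphi_u$ satisfies the hypotheses of Lemma~\ref{lem:mix}.

Expand $\prod_{u\in U}(s^{-r_u}+\varphi_u)$. The constant term is $s^{-4M}$, and there are fewer than $2^{4M}$ other terms. Since $3\gamma-\tau/10\le-9M$, it suffices to prove that every nonempty $U'\subseteq U$ satisfies
\begin{equation}\label{eq:bias}
\Big|\mathbb E\prod_{u\in U'}\varphi_u\Big|\le s^{3\gamma-\tau/10}.
\end{equation}
Fix $u^*\in U'$, of size $m\ge\tau$. For a node $v$, let $W_v$ be the product of the $\varphi_u$ over the nodes of $U'$ in the subtree of $v$. We regard it as a function of arbitrary operands in $[0,s^{n_v})$ at $v$. Then $|W_v|\le1$. Above the frontier, $W_v$ is the product of the functions of the children.

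\smallskip\noindent\textbf{Case (a):} View $W_v$ as a matrix with rows indexed by $A_v$ and columns by $B_v$. Let $v$ be a proper ancestor of $u^*$, and let $u$ be its child towards $u^*$. Divide the other children into two sets $S$ and $S'$ of size $k_v-1$. Apply Lemma~\ref{lem:lines} with $d=1$, using $S$ to partition the rows and $S'$ to partition the columns.

Within one block, the factors from $S$ depend only on the column, and those from $S'$ depend only on the row. The maps $A_v\mapsto A_u$ and $B_v\mapsto B_u$ are injective there. So, up to reordering, the block is a submatrix of $W_u$ with rows and columns scaled by numbers of absolute value at most $1$. Its norm is at most $\|W_u\|$.

A matrix with at most $K$ block rows and $K$ block columns has norm at most $K$ times the largest norm of a block. Hence
\[s^{-n_v}\|W_v\|\le s^{3k_v\lambda_v}\cdot s^{-n_u}\|W_u\|.\]
Multiplying along the path and applying Lemma~\ref{lem:mix}(a) at $u^*$ gives $s^{-n}\|W_{\rm root}\|\le s^{3\gamma-m/10}$. The average entry of $W_{\rm root}$ has absolute value at most $s^{-n}\|W_{\rm root}\|$, which proves~\eqref{eq:bias}.

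\smallskip\noindent\textbf{Case (b):} Now $W_v$ depends only on $A_v$. With $v$ and $u$ as before, let $S$ be the set of the other children whose subtrees meet $U'$. Thinness gives $|S|\le k_v-1$. For a $d$-progression $\Pi$ with $d\le s^{\ell_v}$, Lemma~\ref{lem:lines} gives
\[\Big|\sum_{a\in\Pi}W_v(a)\Big|\le s^{n_v-n_u+3k_v\lambda_v}\max_{\Pi'}\Big|\sum_{a\in\Pi'}W_u(a)\Big|,\]
where $\Pi'\subseteq[0,s^{n_u})$ ranges over the $d'$-progressions with $d'\le ds^{2k_v\lambda_v}$. Start at the root with $d=1$ and iterate. The moduli never exceed $s^{2\gamma}\le s^\tau\le s^{\ell_v}$, so every step is permitted. Lemma~\ref{lem:mix}(b) at $u^*$ then bounds the sum at the root by $s^{n+3\gamma-m/10}$, which proves~\eqref{eq:bias}.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
Write $\ell$ and $X$ for the parameters of the node, $K=2k-1$, and $x_1,\dots,x_K$ for the evaluation points. Put $w=\lceil k\log_s(1+X)\rceil$. The size condition applied to the polynomial $x^{k-1}$ gives $X^{k-1}<s^{2\ell}$. The points are distinct, so $k\le1+X$. Also $\ell\le2m/k$. Hence
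\[w\le k\lambda,\qquad w=O(\ell),\qquad k\ell=O(m).\]

We first put interpolation in a form that keeps all numbers short. Let $r$ be the product polynomial, and let $y_j=r(x_j)$ be the signed results of the children. Put $g_j=\prod_{i\ne j}(x-x_i)$ and $\delta_j=g_j(x_j)$, so that $r=\sum_j(y_j/\delta_j)g_j$. Choose $e=O(w)$ with $s^e>4K(1+X)^K$. Suppose integers $z_j$ satisfy
\begin{equation}\label{eq:z}
|z_j-s^ey_j/\delta_j|\le2 .
\end{equation}
Since $\|g_j\|_1\le(1+X)^K$, each coefficient of $\sum_jz_jg_j$ differs from that of $s^er$ by less than $s^e/2$. So $r$ is recovered by rounding.

The coefficients $r_i$ of $r$ are nonnegative and have $O(\ell)$ digits. Adding the terms $r_is^{i\ell}$ in increasing order of $i$ touches $O(\ell)$ digits per term. Rounding, recomposition and sign conversions therefore take $O(k)$ scans of length $O(\ell)$. Tests on signs and digits can be replaced by selection operations, so all steps below are straight-line. It remains to evaluate the operands, find the $z_j$, and form $\sum_jz_jg_j$.

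\smallskip\noindent\textbf{Parts (i) and (ii):}
Obtain $z_j$ by long division by the $O(w)$-digit number $\delta_j$. This takes one scan and $O(w)$ words.

Each of the other two tasks multiplies a vector of $O(\ell)$-digit integers by a matrix with at most $K$ rows and columns and with $O(w)$-digit entries. Use complement notation with a sufficient length $O(\ell)$. Scan all the inputs together from the least significant digit, and produce one digit of each output per position. This requires one $O(w)$-digit carry per output. The matrix entries, which are powers of the $x_j$ or coefficients of the $g_j$, are generated from the points when needed, within $O(kw)$ words.

The total space is $O(k\ell+kw)=O(m)$. With one buffer per stream, a cache of $O(k(w+B_m))$ words suffices, and the cost is $O(k(\ell/B_m+1))=O(m/B_m+k)$ operations.

\smallskip\noindent\textbf{Part (iii):}
Put $\mu=1+\log_Mm$. We use the subproduct tree of~\cite{BM} with branching about $\sqrt M$, together with the following claim.

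\smallskip\noindent\emph{Claim.} Let $R\le\sqrt M$ and $RD=O(k)$. Consider a fixed matrix with at most $2R$ rows and columns, and a vector. Suppose all entries are integer polynomials of degree less than $D$ with $O(\ell)$-digit coefficients. Then their product can be computed with $O(RD\ell\mu)$ transfers.

\smallskip
To prove it, put $b=\lceil\log_sm\rceil$. Since $m\le k\ell$ and $\log_sk\le w$, we have $b=O(\ell)$. Cut each coefficient into signed $b$-digit pieces, and regard it as a polynomial in a variable $y$ standing for $s^b$. Substitute $x=y^t$, with $t=O(\ell/b)$ large enough that products of coefficients do not overlap. The entries of the result are now polynomials in $y$ of length $O(D\ell/b)$, with coefficients of absolute value $O(ms^{2b})$.

Choose a power of two $E=s^{O(b)}$ exceeding twice both of these bounds. Linnik's theorem~\cite{Lin} states that the least prime $q\equiv1\pmod E$ is at most $E^{O(1)}$. We can thus recover the result from Fourier transforms of length $O(D\ell/b)$ over $\mathbb F_q$~\cite{Pol}. A residue occupies $O(b)$ words, so the cache holds a large constant times $\sqrt M$ residues.

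Evaluating $\Theta(\log M)$ butterfly levels per pass~\cite{HK}, one transform takes $O(\mu)$ passes, and hence $O(D\ell\mu)$ word transfers. Transform the entries of the vector. At each frequency, read the at most $2R$ values, apply the precomputed matrix in cache, and write the results. Then invert the transforms and propagate the carries by scans. This proves the claim.

\smallskip
Since $|y_j|<s^{4\ell}$, we obtain~\eqref{eq:z} by multiplying $y_j$ by an integer nearest to $s^{e+4\ell}/\delta_j$ and discarding $4\ell$ digits. By the claim with $R=D=1$, all the $z_j$ together cost $O(m\mu)$.

Choose powers of two $D_0>\dots>D_h=1$ with $K\le D_0<2K$, consecutive ratios at most $\sqrt M$, and $h=O(\mu)$. At level $i$, divide the indices $1,\dots,K$ into consecutive groups of $D_i$, the last possibly smaller. For a group $J$, put $f_J=\prod_{j\in J}(x-x_j)$. Between levels $i$ and $i+1$, write $D=D_{i+1}$ and $R=D_i/D$.

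To evaluate a polynomial $p$, we descend the levels. Each group $J$ at level $i$ holds a polynomial of degree less than $2D_i$ that is congruent to $p$ modulo $f_J$. Write it as $\sum_{t<2R}x^{tD}P_t$ with $\deg P_t<D$. Each subgroup $J'$ receives
\[\sum_{t<2R}(x^{tD}\bmod f_{J'})\,P_t ,\]
which has degree less than $2D$. At the last level these polynomials are the constants $p(x_j)$.

To bound the coefficients, note that a $j$-th divided difference of $x^a$ at points of $[-X,X]$ has absolute value at most $\binom ajX^{a-j}$. Newton's interpolation formula then gives $\|x^a\bmod f_{J'}\|_1\le(1+2X)^a$. Over all levels, norms grow by a factor of at most $\prod_i(1+2X)^{2D_i}\le(1+2X)^{4D_0}=s^{O(w)}$. So all coefficients have $O(\ell)$ digits, and each group is an instance of the claim.

To form $\sum_jz_jg_j$, we ascend the levels. Group $J$ computes $\sum_{j\in J}z_jf_J/(x-x_j)$, which has degree less than $D_i$ and $O(\ell)$-digit coefficients. It is the sum of the polynomials of the subgroups $J'$, each multiplied by $f_J/f_{J'}$. Cutting these multipliers into $R$ pieces of length $D$ gives an instance of the claim, followed by shifted additions.

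In both directions a level has at most $D_0/D_i$ groups, so it costs $O(D_0\ell\mu)=O(m\mu)$. There are $O(\mu)$ levels, and the total is $O(m\mu^2)$.
\end{proof}
\end{document}
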